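# Divide-and-Conquer Bayes Beyond Regular Models: How Many Rounds of Communication Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer methods split $n$ observations among $k$ machines, let each machine report once, and merge the reports into an approximate posterior. The Wasserstein posterior is such a method. Its convergence theory covers non-regular models, in which Hellinger distance scales as a power $\alpha<1$ of parameter distance. We determine what this or any other method can achieve in location families with a jump or a cusp. We find the minimax rate, up to logarithmic factors, as a function of the number of machines, the message length and the number of rounds. Machines may reuse their data and have unlimited computing power. When messages are too short to carry the observations near the singularity, recovering the posterior of a $d$-dimensional parameter in $r$ rounds takes $k^{e_r}$ bits per message, where $e_r=d(1-\alpha)^{r-1}/[2\{1-(1-\alpha)^r\}]$. For a weak change point these costs are $k,k^{1/3},k^{1/7},\ldots$. With polylogarithmic messages, order $\log\log k$ rounds are necessary, even for a scalar parameter. This many rounds also suffice in every parametric model with a Hellinger exponent. In the same regime, for symmetric families, the mean of the Wasserstein posterior is rate optimal among one-round methods with short messages.

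## 1 Introduction

Divide-and-conquer Bayesian inference is attractive because the machines do not need to talk to each other. Each machine runs a sampler on its own subset, and one combination step turns the output into an approximation of the full data posterior. Existing combination rules include averaging (Scott et al., 2016), products of density estimates (Neiswanger et al., 2014), and geometric medians (Minsker et al., 2014). Srivastava, Li and Dunson (2018) study the barycenter of the subset posteriors in Wasserstein space, called the Wasserstein posterior (WASP).

The success of these methods is well understood when posteriors are nearly Gaussian. In regular models the WASP matches the full data posterior to first order under conditions on the number of subsets (Li et al., 2017). Polynomial summaries of the likelihood (Huggins et al., 2017) and exchanges of gradients (Jordan et al., 2019) also rely on smoothness.

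Much less is known without smoothness. Srivastava et al. (2018) allow the Hellinger distance to scale as any power $\alpha$ of the parameter distance, so as to include non-regular models. They prove that the WASP contracts at the rate $(\log^2m/m)^{1/(2\alpha)}$, where $m=n/k$ is the subset size. This is close to the full data rate $n^{-1/(2\alpha)}$ only if $k$ is polylogarithmic. They identify the comparison with the full posterior in non-regular models as a difficulty, and leave the choice of $k$ open. The restriction on $k$ could come from their proof, from the barycenter, or from divide-and-conquer itself.

Lower bounds for distributed estimation fall into two groups. The first bounds the information in a transcript through data processing or Fisher information (Duchi et al., 2014; Braverman et al., 2016; Barnes et al., 2020). Bounds that hold under unrestricted interaction cannot settle the question, since many rounds of short messages do recover the posterior.

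The second group separates one round from several. The known separations use high-dimensional parameters (Dagan and Feldman, 2020; Acharya et al., 2022), nonparametric classes of losses (Salehkaleybar et al., 2021), or data split by variables (Liu, 2021). For a scalar mean, interaction does not improve the minimax rate (Lau and Scarlett, 2026). In nonstandard estimation problems, Banerjee et al. (2019) analyze one-round averaging, and Chen et al. (2024) give a multi-round method with a shrinking bandwidth. Doubly logarithmic numbers of rounds also occur in batched bandits (Perchet et al., 2016) and private hypothesis selection (Gopi et al., 2020), where each round uses new samples.

Our goal is to find the cost of recovering a non-regular posterior. First, we obtain the minimax rate for every number of rounds in location families with jumps or cusps. To our knowledge, this is the first tight trade-off between rounds, communication and accuracy for a fixed-dimensional parametric model. Second, we show that the worst-case number of rounds with short messages, over models with a Hellinger exponent, has order $\log\log k$. Third, we show that the mean of the WASP gains a factor $\sqrt k$ over the known bound, and we identify when no one-round method with short messages can gain more. The lower bounds rest on two information inequalities that are not specific to location families.

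## 2 Preliminaries

### 2.1 Subset posteriors and the Wasserstein posterior

Let $Y_1,\ldots,Y_n$ be *iid* with density $p_\theta$ and law $P_\theta$. The parameter space $\Theta$ is a bounded subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with Euclidean metric $\rho$. Machine $j$ holds a subset $Y_{[j]}$ of size $m=n/k$, with likelihood $l_j$. For a prior $\pi$, the full data posterior $\Pi_n$ is proportional to $\pi\prod_jl_j$.

The $j$th subset posterior $\Pi_{[j]}$ is proportional to $\pi l_j^k$. The WASP minimizes $\sum_jW_2^2(\cdot,\Pi_{[j]})$ over distributions on $\mathbb R^d$. Its mean is the average of the subset posterior means.

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use that $\mathrm{TV}\le h$, and that $h^2$ is jointly convex and subadditive over products. All models below satisfy the following condition.

**(H)** For some $\alpha\in(0,1]$, $K\ge1$ and $\sigma\in[m^{-1/2},1]$,
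$$K^{-1}\sigma^2\rho^{2\alpha}(\theta,\theta')\le h^2(P_\theta,P_{\theta'})\le K\sigma^2\rho^{2\alpha}(\theta,\theta').$$

The left inequality is Assumption (A2) of Srivastava et al. (2018). The amplitude $\sigma$ may depend on $n$, which allows weak signals. The rate of estimation from $N$ observations is
$$\epsilon_N=(N\sigma^2)^{-1/(2\alpha)}.$$

Throughout, $L=\log n$ and $n$ is sufficiently large. The positive constants $c,C$ may change between occurrences. They depend on the model, but not on $n,k,\sigma$, the message length or the number of rounds.

### 2.2 Rounds, budget and accuracy

**Definition 1.** An *$r$-round procedure with budget $B$* has $r$ rounds, in each of which all machines simultaneously post $B$ bits. A post may depend arbitrarily on the machine's subset, on all posts of earlier rounds, and on shared or private random numbers. The output is a possibly randomized function of the posts.

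Any method that combines $S$ draws per subset, each stored with $O(L)$ bits, is a one-round procedure with budget $O(SL)$.

**Definition 2.** The *accuracy* of an output distribution $\hat\Pi$ is $1-E\,\mathrm{TV}(\hat\Pi,\Pi_n)$, where $\theta$ is drawn from the prior and the data from $P_\theta$.

This is the expected value of the criterion used in the experiments of Srivastava et al. (2018).

## 3 Divide-and-conquer in several rounds: The general framework

### 3.1 Recovery of the posterior in any parametric model

A *contest* between $t,t'\in\Theta$ averages $g=(p_t-p_{t'})/(p_t+p_{t'})$ over some observations. It is won by $t$ if the average exceeds $(E_tg+E_{t'}g)/2$, and by $t'$ otherwise. Given a list of candidates, *selection at resolution $\delta$* returns a candidate that beats every candidate at distance at least $\delta$ from it. This is the testing approach to estimation of Le Cam and Birgé (1983).

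**Algorithm 1.**

1. Machine 1 posts an estimate based on its own subset.
2. In each later round, form a net around the current estimate and divide the pairs of net points among the machines. Each machine posts its average for one contest, and selection gives a new estimate.
3. Once the error is within a power of $L$ of $\epsilon_n$, every machine posts its likelihood on a fine local grid. Multiply these tables by the prior and normalize.

The meshes are specified in Appendix A.1.

**Theorem 1.** *Assume (H). With budget $L^C$ and at most $C\log\log(16k)$ rounds, Algorithm 1 has accuracy at least $1-1/L$ for every prior.*

No smoothness or normal approximation is needed. The next section shows that the number of rounds has the right order.

### 3.2 Minimax rates in non-regular models

Consider the location family
$$p_\theta(y)=1+\sigma f(y-\theta),\qquad y,\theta\in\mathbb T^d.$$
Write $f_u=f(\cdot-u)$, and let $|u|$ be the distance from $u$ to $0$. Fix $\alpha\in[1/2,1)$ and $\sigma\in[m^{-1/2},1]$, and assume the following for some constant $K$.

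- **(A1)** The function $f$ is bounded, $\int f=0$, and $\inf f>-1$.
- **(A2)** $\|f_u-f\|_2^2\ge|u|^{2\alpha}/K$ for all $u$.
- **(A3)** The Fourier coefficients satisfy $|\hat f(\omega)|^2\le K|\omega|^{-d-2\alpha}$ for $\omega\ne0$.
- **(A4)** There is a closed set $\Gamma$ such that
$$|f(x-u)-f(x)|\le K|u|\{|u|+\mathrm{dist}(x,\Gamma)\}^{\alpha-3/2}.$$
In every ball of radius $w$, the points within distance $t$ of $\Gamma$ have volume at most $Ktw^{d-1}$.

Assumption (A1) places all densities in an interval $[2a,1/a]$ with $a>0$. Assumptions (A2) and (A3) give (H). Assumption (A4) describes a singularity along a hypersurface, which is a jump if $\alpha=1/2$ and a cusp otherwise. These are periodic versions of the classical non-regular families of Ibragimov and Has'minskii (1981, Chapters V and VI).

Suppose that $\theta$ has been located to within $w$. A machine can spend its bits on a smoothed summary of its data, or on individual observations near the singularity. The radii reached in these two ways turn out to be
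$$\Psi_1(w)=\epsilon_n^{\alpha}\big(wB^{-1/d}\big)^{1-\alpha},\qquad \Psi_2(w)=\epsilon_n\,(mw/B)^{1/(2\alpha)}.$$
Define
$$\Psi(w)=\max\big[\epsilon_n,\ \min\{\Psi_1(w),\Psi_2(w)\}\big],\qquad w_0=\epsilon_m,\qquad w_{s+1}=\Psi(w_s).$$

**Theorem 2.** *Assume (A1)–(A4), and let $r\ge1$.*

*(i) For every budget $B\ge1$ and every $r$-round estimator $\hat\theta$, with $\theta$ uniform on $\mathbb T^d$,*
$$P\{\rho(\hat\theta,\theta)\le L^{-C}w_r\}\le2/L.$$

*(ii) If $B\ge L^{d+2}$, there is an $r$-round estimator with*
$$\sup_\theta P_\theta\{\rho(\hat\theta,\theta)>L^Cw_r\}\le1/n.$$

Thus $w_r$ is the minimax rate up to logarithmic factors. It also governs the approximation of the posterior.

**Corollary 3.** *Assume (A1)–(A4).*

*(i) If $w_r\ge L^C\epsilon_n$, every $r$-round procedure has accuracy at most $3/L$ under the uniform prior.*

*(ii) If $B\ge L^C(w_{r-1}/\epsilon_n)^d$, some $r$-round procedure has accuracy at least $1-1/L$ for every prior.*

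The recursion has a closed form when $B\le m\epsilon_n$. This condition says that a message is too short to list the machine's observations within $\epsilon_n$ of the singular set. With $\beta=1-\alpha$,
$$\frac{w_r}{\epsilon_n}=\max\Big\{1,\ k^{\beta^r/(2\alpha)}B^{-\beta(1-\beta^r)/(d\alpha)}\Big\}.\tag{1}$$

**Corollary 4.** *Assume (A1)–(A4), and put $e_r=d\beta^{r-1}/\{2(1-\beta^r)\}$.*

*(i) Suppose $k^{e_r}\le m\epsilon_n$. With $r$ rounds, budget $L^Ck^{e_r}$ gives accuracy at least $1-1/L$ for every prior. Any budget below $L^{-C}k^{e_r}$ gives accuracy at most $3/L$ under the uniform prior.*

*(ii) Suppose $L^C\le B\le\min(L^{C'},m\epsilon_n)$ and $k\ge n^\gamma$, for fixed $C',\gamma>0$. The least number of rounds giving accuracy at least $1/2$ under the uniform prior is*
$$\frac{\log\log k}{\log\{1/(1-\alpha)\}}+O(\log\log\log n).$$

In the setting of part (ii), every method with a bounded number of rounds has accuracy tending to zero.

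### 3.3 Optimality of the WASP in one round

For one round and a polylogarithmic budget, Theorem 2 gives, up to logarithms,
$$w_1\approx\min\big\{\epsilon_mk^{-1/2},\ \epsilon_n(m\epsilon_m)^{1/(2\alpha)}\big\}.$$
The first term is the smaller one when $k^{1-\alpha}\le m\epsilon_m$. It exceeds the full data rate by the factor $k^{(1-\alpha)/(2\alpha)}$. In this regime, the restriction to polylogarithmic $k$ in Srivastava et al. (2018) is therefore necessary for every one-round method with short messages.

The mean of the WASP can be computed to precision $n^{-2}$ with budget $O(L)$. The lower bound thus applies to it even if the subset posteriors are known exactly. It applies to the $W_2$ distance from the WASP to the true parameter as well, since that distance is at least the error of the mean. The next result shows that the mean attains the bound.

**Theorem 5.** *Assume (A1)–(A4), that $f$ is even, and that $m\sigma^2\ge CL$. Identify $\Theta$ with $[-1/2,1/2)^d$ and use the uniform prior. For every $\theta\in[-1/4,1/4]^d$, the mean of the WASP is within $L^2\epsilon_mk^{-1/2}$ of $\theta$ with probability at least $1-1/n$. The same holds for the barycenter of the empirical measures of $S\ge1$ independent draws per subset.*

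### 3.4 Two information inequalities

The first inequality reduces a round of interaction to $k$ problems, each involving one machine. It holds for any model with independent subsets, identically distributed or not.

Fix a deterministic procedure, and let $T_s$ be its transcript after $s$ rounds. Write $\mathrm{TV}_s(\theta,\theta')$ for the total variation distance between the laws of $T_s$ under $\theta$ and $\theta'$. Fix a reference value $\theta_*$. Let $Q^j_\theta$ be the joint law of $T_s$ and the next post of machine $j$, when subset $j$ follows $\theta$ and all other subsets follow $\theta_*$.

**Theorem 6.** *For all $\theta_*,\theta,\theta'$ and $s\ge0$,*
$$\mathrm{TV}_{s+1}(\theta,\theta')\le5\,\mathrm{TV}_s(\theta_*,\theta)+\mathrm{TV}_s(\theta_*,\theta')+2\Big\{3^s\sum_{j=1}^kh^2(Q^j_\theta,Q^j_{\theta'})\Big\}^{1/2}.$$

This is a statistical form of round elimination (Miltersen et al., 1998). Its proof uses the product structure of transcripts, as in Bar-Yossef et al. (2004) and Braverman et al. (2016).

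The second inequality bounds what one machine can say about a pair of distributions when it does not know which pair matters. Let $\mu$ and $\nu$ be probability measures. Let $p_*$ and $p_z,p_z'$, for $z$ drawn from $\nu$, be $\mu$-densities with values in $[2a,1/a]$. Put
$$\Delta_z=p'_z-p_z,\qquad R^2=\sup_y\int\Delta_z(y)^2\,\nu(dz),\qquad \ell=\log(em).$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\int\Delta_z\otimes\Delta_z\,\nu(dz)$ on $L^2(\mu)$.

**Theorem 7.** *Suppose that every $q\in\{p_z,p_z'\}$ satisfies $\|q-p_*\|_\infty\le1/\ell$ and $\|q-p_*\|_2^2\le1/(m\ell)$. Let $M$ be a statistic of $m$ iid observations with at most $2^b$ values, where $b\ge1$ is an integer. If $Q_z,Q_z'$ are its laws under $p_z,p_z'$, then*
$$\int h^2(Q_z,Q'_z)\,\nu(dz)\le C_a\Big\{m\sum_{i\le b}\lambda_i+b\,\ell R^2\Big\},$$
*where $C_a$ depends only on $a$.*

The two terms correspond to posting $b$ sample averages and posting $b$ observations.

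## 4 Examples

### 4.1 Change points, cusps and edges

For $0\le\kappa<1/2$, let $f$ be $(1/16-|x|^2)_+^\kappa$ minus its mean, with $0^0=0$. Let $\Gamma$ be the sphere of radius $1/4$. Then (A1)–(A4) hold with $\alpha=\kappa+1/2$.

Assumption (A1) is immediate. For (A2) and small $u$, the ball minus its translate contains a set of volume $c|u|$ on which the function is at least $c|u|^\kappa$. Compactness handles the other values of $u$. The Bessel function formula for the Fourier transform gives $|\hat f(\omega)|\le C|\omega|^{-(d+1)/2-\kappa}$ (Stein and Weiss, 1971, Chapter IV), which is (A3). For (A4), differentiate when $\mathrm{dist}(x,\Gamma)\ge2|u|$, and otherwise bound the difference by $C|u|^\kappa$.

The table gives the critical budgets from Corollary 4(i).

| Model | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| Change point, $d=1$, $\kappa=0$ | $k$ | $k^{1/3}$ | $k^{1/7}$ | $k^{1/15}$ |
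| Disc, $d=2$, $\kappa=0$ | $k^2$ | $k^{2/3}$ | $k^{2/7}$ | $k^{2/15}$ |
| Cusp, $d=1$, $\kappa=1/4$ | $k^{2/3}$ | $k^{2/15}$ | $k^{2/63}$ | $k^{2/255}$ |

### 4.2 The role of the amplitude

For jumps, $m\epsilon_n=1/(k\sigma^2)$, so the first two rows concern weak signals. The first row applies whenever $m^{-1/2}\le\sigma\le1/k$. A jump of fixed size is cheap to locate: $m\epsilon_m$ is bounded, and one round with a polylogarithmic budget gives $w_1=\epsilon_n$.

Cusps are costly at fixed amplitude. Take $d=1$, $\kappa=1/4$, $\sigma=1$ and $k=n^{1/5}$. The full data rate is $n^{-2/3}$, and the subset rate is $n^{-8/15}$. Up to logarithms, the best one-round rate with short messages is $n^{-2/3+1/30}$, and the mean of the WASP attains it. Two rounds give $n^{-2/3+1/120}$, and each further round divides the excess exponent by four.

## 5 Discussion

In non-regular models the limitation of the WASP can be a limitation of one-round inference as a whole. Better combination rules cannot remove it. The remedies are messages of polynomial length or a slowly growing number of rounds, and Theorem 2 gives the exchange rate between them.

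The exact rates are proved for *iid* location families with positive densities. Any larger model containing such a family inherits the minimax lower bound. We have not determined the powers of $\log n$, and we have not optimized computation. Theorem 5 concerns the center of the WASP and does not bound its spread. Theorem 6 needs only independence between subsets, so it may be useful for fixed designs and for other models.

## Appendix A. Proofs of Theorems

Lemmas 8–11 are in Appendix B.

### A.1 Proof of Theorem 1

Put $\gamma=d/(d+\alpha)$, $x_0=(C_0Lk)^{1/(2\alpha)}$ and $x_{s+1}=C_1L^{1/\alpha}x_s^\gamma$. By Lemma 8, the first estimate has error at most $x_0\epsilon_n$, except with probability $n^{-4}$.

Suppose that the current error is at most $x_s\epsilon_n$ and that $x_{s+1}<x_s$. Put $\delta=x_{s+1}\epsilon_n/2$. The candidates are the points of the net $\mathcal N_\delta$ of Lemma 8 within $2x_s\epsilon_n$ of the current estimate. They include the net point nearest $\theta$. Their number $N$ is at most $(Cx_s/x_{s+1})^d$. Since $d(1-\gamma)=\alpha\gamma$, a large $C_1$ gives
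$$N^2\le x_s^{2\alpha\gamma}L^{-2}\le k.$$

Assign $\lfloor k/N^2\rfloor$ machines to each pair. Each contest then uses $n'\ge n/(2N^2)$ observations, and
$$n'\sigma^2\delta^{2\alpha}\ge cx_{s+1}^{2\alpha}/N^2\ge cL^4.$$
The assignment depends on the current estimate, which has at most $n^C$ possible values. Lemma 8 and a union bound over these values and over the opponents show that the new error is at most $2\delta=x_{s+1}\epsilon_n$, except with probability $n^{-4}$.

Stop when $x_{s+1}\ge x_s$ or after $C\log\log(16k)$ steps. In either case $x_s\le L^C$. Lemma 9 completes the proof. $\square$

### A.2 Proof of Theorem 6

For a transcript $t$ of $s$ rounds, let $\lambda_j(t,\theta)$ be the probability that subset $j$ is consistent with the posts of machine $j$ in $t$. Let $\lambda_j(t,x,\theta)$ also require that its next post is $x$. Independence gives
$$P_\theta(t)=\prod_j\lambda_j(t,\theta),\qquad Q^j_\theta(t,x)=\lambda_j(t,x,\theta)\prod_{i\ne j}\lambda_i(t,\theta_*).$$
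Given $t$, the next posts are independent, with laws $K_{j,\theta}(x)=\lambda_j(t,x,\theta)/\lambda_j(t,\theta)$. Define these laws arbitrarily when the denominator vanishes. Put $h_j(t)=h(K_{j,\theta},K_{j,\theta'})$. The triangle inequality gives
$$\mathrm{TV}_{s+1}(\theta,\theta')\le\mathrm{TV}_s(\theta_*,\theta)+\mathrm{TV}_s(\theta_*,\theta')+\sum_tP_{\theta_*}(t)\min\Big[1,\Big\{\sum_jh_j^2(t)\Big\}^{1/2}\Big].\tag{2}$$

Reveal the posts of $T_s$ one at a time, round by round, and follow the likelihood ratio of $\theta$ to $\theta_*$. Let $A_+$ and $A_-$ be the events that it first leaves $[1/2,3/2]$ upwards and downwards. Then
$$P_\theta(A_+)\ge\tfrac32P_{\theta_*}(A_+),\qquad P_\theta(A_-)\le\tfrac12P_{\theta_*}(A_-).$$
Hence $P_{\theta_*}(A_+\cup A_-)\le4\,\mathrm{TV}_s(\theta_*,\theta)$.

Off these events, every post multiplies the ratio by at least $1/3$. The $s$ factors contributed by machine $j$ have product $\lambda_j(t,\theta)/\lambda_j(t,\theta_*)$. So $\lambda_j(t,\theta_*)\le3^s\lambda_j(t,\theta)$ for every $j$.

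For Euclidean vectors, $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v|$. Applying this to square roots of probabilities gives
$$\lambda_j(t,\theta)h_j^2(t)\le4\sum_x\Big\{\sqrt{\lambda_j(t,x,\theta)}-\sqrt{\lambda_j(t,x,\theta')}\Big\}^2.$$
The bound also holds if $\lambda_j(t,\theta')=0$, because $h_j^2\le2$. Multiplying by $\prod_{i\ne j}\lambda_i(t,\theta_*)$ and summing, we get
$$\sum_{t\notin A_+\cup A_-}P_{\theta_*}(t)h_j^2(t)\le4\cdot3^s\,h^2(Q_\theta^j,Q_{\theta'}^j).$$
Insert this in (2) and apply the Cauchy–Schwarz inequality. $\square$

### A.3 Proof of Theorem 7

The proof combines the splitting construction of Nummelin (1978) with conditioning on pairs of observations, as in Steinke and Zakynthinou (2020). Constants here depend only on $a$.

*Step 1: representation of the score.* Fix $z$, and put $p_t=p_z+t\Delta_z$ for $t\in[0,1]$. Let $I(t)$ be the Fisher information of $M$ along this path. Then
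$$h^2(Q_z,Q_z')\le\tfrac14\int_0^1I(t)\,dt.$$

For $i\le m$, draw independently a Bernoulli$(a)$ variable $F_i$, points $U_i,V_i\sim\mu$, a uniform sign $\xi_i$, and a point $W_i$ with density $(p_t-a)/(1-a)$. If $F_i=0$, set $Y_i=W_i$. Otherwise set $Y_i=U_i$ when $\xi_i=1$, and $Y_i=V_i$ when $\xi_i=-1$. The $Y_i$ are *iid* with density $p_t$. Define
$$g_{z,i}=a^{-1}F_i\{\Delta_z(U_i)-\Delta_z(V_i)\}.$$
Since $\int\Delta_z\,d\mu=0$, every bounded $\phi$ satisfies
$$E\{\xi_ig_{z,i}\phi(Y_i)\}=\tfrac12E\big[\{\Delta_z(U_i)-\Delta_z(V_i)\}\{\phi(U_i)-\phi(V_i)\}\big]=\int\phi\Delta_z\,d\mu.$$
Thus $E(\xi_ig_{z,i}\mid Y_i)=\Delta_z(Y_i)/p_t(Y_i)$, and the score of $M$ is $E(\xi\cdot g_z\mid M)$.

Let $\mathcal R=(F,U,V,W)$ and $v=E(\xi\mid M,\mathcal R)$. As a function of $(M,\mathcal R)$, the vector $v$ does not depend on $z$ or $t$. Jensen's inequality gives
$$I(t)\le EH_z(\mathcal R),\qquad H_z(\mathcal R):=E\{(v\cdot g_z)^2\mid\mathcal R\}\le|g_z|^2.$$

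*Step 2: change of measure.* Let $E_*$ denote expectation when $p_*$ replaces $p_t$ in the law of $W$. The likelihood ratio is $\Lambda=\prod_i\{1+\zeta(W_i)\}$, where $\zeta=(p_t-p_*)/(p_*-a)$. The hypotheses give $|\zeta|\le C/\ell$, $E_*\zeta=0$ and $E_*\zeta^2\le C/(m\ell)$. By Taylor's theorem,
$$E\Lambda^\ell=\{E_*(1+\zeta)^{\ell+1}\}^m\le(1+C\ell/m)^m\le e^{C\ell}.$$
So $P(\Lambda>e^{C+1})\le1/m$. The vector $g_z$ is independent of $W$, and $E|g_z|^2=2m\|\Delta_z\|_2^2/a$. Splitting according to whether $\Lambda\le e^{C+1}$ yields
$$I(t)\le CE_*H_z+C\|\Delta_z\|_2^2.\tag{3}$$
The $\nu$-integral of the last term is at most $CR^2$.

*Step 3: the length of $v$.* Fix $\mathcal R$. Consider a level set $A$ of $M$ in the cube of signs, and let $v$ be the mean of $\xi$ on $A$. Then
$$e^{|v|^2}\le E(e^{v\cdot\xi}\mid A)\le e^{|v|^2/2}/P(A).$$
Averaging over the level sets gives the standard bound $E(|v|^2\mid\mathcal R)\le2b\log2$.

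*Step 4: averaging over $z$.* Regard $G_i=(g_{z,i})_z$ as an element of $L^2(\nu)$. The $G_i$ are *iid*, $\|G_i\|\le2R/a$, and the operator $EG_i\otimes G_i$ has eigenvalues $2\lambda_1/a,2\lambda_2/a,\ldots$. Let $\mathsf P$ project onto its first $b$ eigenvectors, and put $X_i=G_i-\mathsf PG_i$. Use Jensen's inequality for the projected part and Step 3 for the remainder:
$$\int H_z\,\nu(dz)=E\Big(\Big\|\sum_iv_iG_i\Big\|^2\,\Big|\,\mathcal R\Big)\le\sum_i\|\mathsf PG_i\|^2+2b\Big\|\sum_iX_i\otimes X_i\Big\|.\tag{4}$$
The first term has expectation $(2m/a)\sum_{i\le b}\lambda_i$.

For the second term we follow Rudelson (1999). For fixed symmetric matrices $A_i$ of order at most $m$ and independent signs,
$$E\Big\|\sum_i\xi_iA_i\Big\|\le\Big\{2\log(2m)\Big\|\sum_iA_i^2\Big\|\Big\}^{1/2}$$
(Tropp, 2015, Theorem 4.1.1). The $X_i$ span at most $m$ dimensions. By symmetrization, $u=E\|\sum_iX_i\otimes X_i\|$ therefore satisfies
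$$u\le Cm\lambda_{b+1}+CR\sqrt{\ell u}.$$
Hence $u\le C(m\lambda_{b+1}+\ell R^2)$. Since $b\lambda_{b+1}\le\sum_{i\le b}\lambda_i$, the theorem follows from (3) and (4). $\square$

### A.4 Proof of Theorem 2(i)

The probability in question is an average over the random numbers used by the procedure. We may therefore take the procedure to be deterministic. Assume first that $r\le r_*:=\lceil\log_2L\rceil$.

*Step 1: a multiscale representation of the prior.* Define
$$\tilde w_0=L^{-13}w_0,\qquad\tilde w_{s+1}=L^{-13}\Psi(\tilde w_s).$$
This sequence is nonincreasing, because $\Psi$ is monotone and $\Psi(w_0)\le w_0$. Lemma 11 gives $\tilde w_r\ge L^{-C}w_r$.

Let $\theta_0$ be uniform on $\mathbb T^d$. For $0\le s\le r$, let $\theta_{s+1}=\theta_s+u_s$, where the $u_s$ are independent and uniform on $[-\tilde w_s,\tilde w_s]^d$. The true parameter is $\theta=\theta_{r+1}$, which is uniform. Define
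$$\tau_s=\max_{i>s}E\,\mathrm{TV}_s(\theta_s,\theta_i),$$
so that $\tau_0=0$.

Fix $s<r$ and $i>s+1$. We apply Theorem 6 with reference $\theta_s$ to the pair $\theta_{s+1}$ and $\theta_i=\theta_{s+1}+u$. The shift $u$ is independent of $(\theta_s,u_s)$. Writing $w=\tilde w_s$, we have
$$|u|\le\delta:=L\tilde w_{s+1}=L^{-12}\Psi(w).$$
We claim that
$$\sum_jE\,h^2\big(Q^j_{\theta_{s+1}},Q^j_{\theta_{s+1}+u}\big)\le CL^{-10}.\tag{5}$$
If $\Psi(w)=\epsilon_n$, data processing bounds the sum by $Cn\sigma^2\delta^{2\alpha}\le CL^{-12}$. So assume $\Psi(w)>\epsilon_n$. Then $\Psi_2(w)>\epsilon_n$, which forces $mw>1$.

*Step 2: reduction to Theorem 7.* Condition on $\theta_s$ and $u$. Under $Q^j$, the other subsets have a law that depends only on $\theta_s$. By convexity of $h^2$, we may condition on them too. The transcript and the next post of machine $j$ then form a statistic of $Y_{[j]}$. It has at most $2^b$ values with $b=rB$, because the posts of machine $j$ determine it.

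Take $p_*=p_{\theta_s}$, let $\nu$ be the conditional law of $z=\theta_{s+1}$, and put $\Delta_z=\sigma(f_{z+u}-f_z)$. All parameters involved are within $Lw\le L^{-12}\epsilon_m$ of $\theta_s$. For each corresponding density $q$, Lemma 10(a) and (A4) give
$$m\|q-p_*\|_2^2\le Cm\sigma^2(Lw)^{2\alpha}\le CL^{-12},$$
$$\|q-p_*\|_\infty^2\le C\sigma^2(Lw)^{2\alpha-1}\le\frac{CL^{-12}}{mLw}\le CL^{-12}.$$
So Theorem 7 applies.

*Step 3: the two terms.* The density of $\nu$ is $(2w)^{-d}$ on a cube. By (A4) and Lemma 10(b),
$$R^2\le C\sigma^2\delta^{2\alpha}/w.$$

Put $N=b^{1/d}/w$. Split $\Delta_z=\Delta_z^{\rm lo}+\Delta_z^{\rm hi}$ into frequencies $|\omega|\le N$ and $|\omega|>N$. By (A3),
$$|\hat\Delta_z(\omega)|^2\le C\sigma^2\delta^2|\omega|^{2-d-2\alpha}.$$
Summing gives $\|\Delta_z^{\rm lo}\|_2^2\le C\sigma^2\delta^2N^{2-2\alpha}$. For a unit vector $\phi\in L^2(\mathbb T^d)$, bound $\nu$ by $(2w)^{-d}$ times Lebesgue measure and use Parseval's identity in $z$. Since $d+2\alpha\ge2$,
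$$\int\langle\phi,\Delta_z^{\rm hi}\rangle^2\nu(dz)\le Cw^{-d}\sigma^2\delta^2N^{2-d-2\alpha}.$$
Apply these bounds to the first $b$ eigenvectors, with Bessel's inequality for the low frequencies. This gives
$$\sum_{i\le b}\lambda_i\le C\sigma^2\delta^2N^{2-2\alpha}.$$

By Theorem 7, the left side of (5) is at most
$$C\Big\{n\sigma^2\delta^2\Big(\frac{b^{1/d}}w\Big)^{2-2\alpha}+\frac{kbL\sigma^2\delta^{2\alpha}}w\Big\}\le CrL\Big\{\Big(\frac\delta{\Psi_1(w)}\Big)^2+\Big(\frac\delta{\Psi_2(w)}\Big)^{2\alpha}\Big\}.$$
Both ratios are at most $L^{-12}$, which proves (5).

*Step 4: conclusion.* Theorem 6 and Jensen's inequality give
$$\tau_{s+1}\le6\tau_s+C3^{s/2}L^{-5}.$$
Since $6^r\le6L^3$, we obtain $\tau_r\le1/L$.

We may thus generate the transcript under $\theta_r$ instead of $\theta$, at a cost of $1/L$ in probability. After this change, $\hat\theta$ is independent of $u_r$ given $\theta_r$. The probability that $\theta_r+u_r$ lies within $\tilde w_r/L$ of $\hat\theta$ is then at most $L^{-d}$. This proves the result for $r\le r_*$.

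If $r>r_*$, Lemma 11 gives $w_r\le e\epsilon_n$. Write $\theta=\theta_0+u$, with $u$ uniform on $[-L^{-4}\epsilon_n,L^{-4}\epsilon_n]^d$. By (H), the laws of the entire data under $\theta$ and $\theta_0$ are within $1/L$ in total variation. The preceding paragraph applies again. $\square$

### A.5 Proof of Theorem 2(ii)

By Lemma 11 we may assume $r\le r_*$. Let $J$ be an odd integer of order $L$, with a large constant. If $k<J$, then $\epsilon_m\le CL\epsilon_n$, and the estimate of Lemma 8 from one subset suffices. So assume $k\ge J$.

Let $\mathcal G$ be the grid of mesh $n^{-10}$. Moving $\theta$ to $\mathcal G$ changes the law of the data by at most $Cn^{-4}$ in total variation. We therefore assume $\theta\in\mathcal G$.

Suppose that each machine $j$ holds a point $t_j$ within $w$ of $\theta$, where $\epsilon_n\le w\le\sqrt d$. We show that one round reduces the error to $L^C\Psi(w)$. Each machine posts $t_j$, which takes $O(L)$ bits. The candidates are the grid points within $w$ of every $t_j$.

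*The contests.* For a pair $t,t'$, let $g$ be the image of $f_t-f_{t'}$ under an orthogonal projection of $L^2$ that depends only on the pair and the round. Then
$$E_tg-E_{t'}g=\sigma\|g\|_2^2,\qquad \mathrm{Var}_\theta(g)\le\|g\|_2^2/a.$$
Use the first $m'$ observations of each machine, and form $J$ groups of $\lfloor k/J\rfloor$ machines. Each group votes for the candidate whose mean is nearer to its average of $g$, and the majority wins. Suppose that
$$km'\sigma^2\|g\|_2^2\ge CL\tag{6}$$
and that $\theta\in\{t,t'\}$. By Chebyshev's inequality, each group average is within $\sigma\|g\|_2^2/4$ of its mean with probability at least $3/4$. By Hoeffding's inequality, $\theta$ wins with probability at least $1-e^{-J/8}$. This remains true if the averages are computed with error $n^{-2}$.

These events concern statistics fixed in advance. The adaptive choice of the $t_j$ only determines which of them are communicated. A union bound over $\mathcal G$ and over the rounds therefore handles the reuse of data. If (6) holds for all pairs at distance at least $\delta$, selection at resolution $\delta$ has error at most $\delta$.

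*Smoothed summaries.* Take $m'=m$ and
$$N=N_0+\min\{n,\ (B/L^2)^{1/d}/w\},$$
with $N_0$ from Lemma 10. Let $f^N$ be the part of $f$ with frequencies at most $N$, and take $g=f^N_t-f^N_{t'}$. By Lemma 10(c), condition (6) holds at distances above $L^C\max\{\epsilon_n,\Psi_1(w)\}$.

Machine $j$ must describe the function $t\mapsto m^{-1}\sum_if^N(Y_{ji}-t)$ on its ball. This is a trigonometric polynomial whose coefficients have absolute sum at most $Cn^d$. Its Taylor polynomial of degree $D$ at $t_j$ has error at most
$$Cn^d(2\pi Nw)^{D+1}/(D+1)!,$$
which is below $n^{-3}$ for $D=\lceil C(Nw+L)\rceil$.

The Taylor polynomial lies in a ball of radius $Cn^d$, for the supremum norm, in a space of dimension at most $(D+1)^d$. Its index in an $n^{-3}$-net of that ball takes at most
$$C(D+1)^dL\le C(B/L+L^{d+1})$$
bits. This is within the budget.

*Individual observations.* Take $m'=\min\{m,\lfloor B/(L^2w)\rfloor\}$. Order each pair by a fixed convention, and let
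$$g(y)=\{f_t(y)-f_{t'}(y)\}\,1\{\mathrm{dist}(y-t,\Gamma)\le C_2|t-t'|\}.$$
By Lemma 10(d), condition (6) holds at distances above $L^C\max\{\epsilon_n,\Psi_2(w)\}$.

Machine $j$ reports those of its first $m'$ observations with $\mathrm{dist}(y-t_j,\Gamma)\le(2C_2+2)w$. For any two candidates, $g$ vanishes at all the other observations. For a fixed center, the expected number reported is at most $Cm'w\le CB/L^2$. Since $B/L^2\ge L$, a Chernoff bound and a union bound over the at most $n^C$ possible centers keep every count below $CB/L^2$, except with probability $n^{-4}$.

Each observation is reported through its cube of side $n^{-10}$, using $O(L)$ bits. The receiver draws a uniform point from that cube. The slack in the reporting radius ensures that $g$ also vanishes on the cubes of unreported observations. By Lemma 10(a), redrawing all observations in this way changes their joint law by at most $Cn^{-4}$ in total variation.

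*Iteration.* In each round use the better of the two schemes. Before the first round, every machine computes its own estimate from Lemma 8, with error at most $CL\epsilon_m$. Afterwards all machines use the common estimate. The successive error bounds are
$$\bar w_0=CLw_0,\qquad\bar w_{s+1}=L^C\Psi(\bar w_s).$$
A radius above $\sqrt d$ can be replaced by $\sqrt d$. Lemma 11 gives $\bar w_r\le L^Cw_r$, and the total failure probability is below $1/n$. $\square$

### A.6 Proofs of Corollaries 3 and 4

*Corollary 3.* By Lemma 8, a full data estimator is within $CL\epsilon_n$ of $\theta$, except with probability $n^{-4}$. A posterior draw has the same joint law with the data as $\theta$ does. So the ball $V$ of radius $2CL\epsilon_n$ about $\theta$ satisfies $E\Pi_n(V)\ge1-2n^{-4}$.

A draw from $\hat\Pi$ is an $r$-round estimator. Under the hypothesis of (i), Theorem 2(i) gives $E\hat\Pi(V)\le2/L$. This proves (i).

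For (ii), use Theorem 2(ii) in the first $r-1$ rounds, or the local estimates of Lemma 8 if $r=1$. Then apply Lemma 9.

*Corollary 4.* If $B\le m\epsilon_n$ and $w=x\epsilon_n$ with $x\ge1$, then
$$\Psi_2(w)\ge\epsilon_nx^{1/(2\alpha)}\ge\Psi_1(w).$$
Iterating $x\mapsto\max\{1,(xB^{-1/d})^\beta\}$ from $k^{1/(2\alpha)}$ gives (1). For every $B$, the right side of (1) remains an upper bound on $w_r/\epsilon_n$.

If $B\le k^{e_r}\le m\epsilon_n$, then (1) gives $w_r/\epsilon_n\ge(k^{e_r}/B)^{\beta/d}$. If $B\ge k^{e_r}$, the upper bound for $r-1$ rounds gives $(w_{r-1}/\epsilon_n)^d\le k^{e_r}$. Corollary 3 now yields (i).

For (ii), formula (1) gives $w_r/\epsilon_n\ge k^{\beta^r/2}/B$. So Corollary 3(i) applies while $\beta^r\log k$ exceeds a large multiple of $\log L$. Conversely, $w_{r-1}\le e\epsilon_n$ once $\beta^{r-1}\log k\le1$, and then Corollary 3(ii) applies. $\square$

### A.7 Proof of Theorem 5

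Put $\delta=(C_1L)^{1/(2\alpha)}\epsilon_m\le1/4$ and $\eta=n^{-20}$. We first show that
$$E\,\Pi_{[j]}\{t:\rho(t,\theta)>\delta\}\le Cn^{-4}.\tag{7}$$

Cover the torus by $C\eta^{-d}$ balls of radius $\eta$. By (A4), all densities indexed by the ball with center $t$ are bounded by
$$\bar p_t(y)=p_t(y)+K\sigma\eta\{\eta+\mathrm{dist}(y-t,\Gamma)\}^{\alpha-3/2}.$$
Lemma 10(b) and the Cauchy–Schwarz inequality give $\int(\bar p_t-p_t)\le C\eta^\alpha$. Hence
$$\int\sqrt{\bar p_tp_\theta}\le1-\tfrac12h^2(P_t,P_\theta)+Cn^{-5}.$$
Apply Markov's inequality to $\prod_i\{\bar p_t(Y_{ji})/p_\theta(Y_{ji})\}^{1/2}$ and take a union bound. For large $C_1$, except with probability $n^{-4}$,
$$\sup_{\rho(t,\theta)>\delta}l_j(t)/l_j(\theta)\le n^{-20d-4}.$$

The average of $|\log\{l_j(t)/l_j(\theta)\}|$ over the $\eta$-ball about $\theta$ has expectation at most $Cm\eta^\alpha$. It is therefore at most $1/k$, except with probability $n^{-4}$. Jensen's inequality then gives
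$$\int\{l_j(t)/l_j(\theta)\}^k\,dt\ge c\eta^d.$$
These two bounds prove (7).

Define
$$Z_j=\int(t-\theta)\,1\{\rho(t,\theta)\le\delta\}\,\Pi_{[j]}(dt),$$
or use the empirical measure of the draws in place of $\Pi_{[j]}$. The $Z_j$ are independent and bounded by $\delta$. Since $f$ is even, reflection about $\theta$ preserves the law of the data and reflects the subset posterior. Thus $EZ_j=0$.

Hoeffding's inequality bounds the average of the $Z_j$ by $C\delta\sqrt{L/k}$, except with probability $n^{-2}$. By (7) and Markov's inequality, the omitted tails contribute at most $n^{-2}$ to the mean, except with probability $Cn^{-2}$. The total is at most $L^2\epsilon_mk^{-1/2}$. $\square$

## Appendix B. Technical Lemmas

**Lemma 8.** *Assume (H). For $\delta\ge\epsilon_n$, let $\mathcal N_\delta$ be a maximal $c_1\delta$-separated subset of $\Theta$, where $c_1$ is a small constant. Let $t$ be the net point nearest $\theta$. If $\rho(t,t')\ge\delta$, then $t$ wins a contest against $t'$ on $n'$ observations with probability at least $1-\exp(-cn'\sigma^2\delta^{2\alpha})$. This holds even if the average is perturbed by $n^{-2}$.*

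*Consequently, from $N\in\{m,n\}$ observations one can estimate $\theta$ to within $(CL)^{1/(2\alpha)}\epsilon_N$, except with probability $n^{-4}$.*

*Proof.* Put
$$\chi=E_tg-E_{t'}g=\int\frac{(p_t-p_{t'})^2}{p_t+p_{t'}}\ge h^2(P_t,P_{t'}).$$
We have $|g|\le1$ and $E_tg^2\le\chi$. For small $c_1$, condition (H) gives $h(P_\theta,P_t)\le\sqrt\chi/20$. The triangle and Cauchy–Schwarz inequalities then give
$$(E_\theta g^2)^{1/2}\le1.05\sqrt\chi,\qquad|E_\theta g-E_tg|\le\chi/8.$$
By Bernstein's inequality, the average exceeds the threshold by $\chi/4$ with probability at least $1-e^{-cn'\chi}$. Also $\chi\ge c\sigma^2\delta^{2\alpha}\ge c/n$, so the perturbation is harmless.

If $t$ wins all these contests, selection returns a point within $\delta$ of $t$, and so within $2\delta$ of $\theta$. A union bound over the at most $n^C$ net points proves the last assertion. $\square$

**Lemma 9.** *Assume (H). Suppose that each machine holds a ball of radius $w\ge\epsilon_n$. Suppose also that, for every $\theta$, all these balls contain $\theta$ with probability at least $1-1/n$. Then one round with budget $L^C(w/\epsilon_n)^d$ gives accuracy at least $1-1/L$ for every prior.*

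*Proof.* Take a maximal $\eta$-separated set with $\eta=L^{-2/\alpha}\epsilon_n$, and let $[\theta]$ be its point nearest $\theta$. By (H),
$$\mathrm{TV}(P_\theta^n,P_{[\theta]}^n)\le CL^{-2}.$$

Each machine lists the net points within $w+\eta$ of its center. It divides their likelihoods by the largest one and discards ratios below $n^{-C}$. It posts the remaining points and their log ratios to precision $n^{-2}$, which fits the budget.

Under $P_{[\theta]}$, Markov's inequality and a union bound show that some ratio $l_j(t)/l_j([\theta])$ exceeds $n^C$ with probability at most $1/n$. So under $P_\theta$, all machines report $[\theta]$ with probability at least $1-CL^{-2}$.

Let $l=\prod_jl_j$. Let $\hat l(\theta)$ be the product of the reported likelihoods at $[\theta]$, with the normalizing maxima restored, and let it be zero if some machine omits $[\theta]$. The maxima cancel in $\hat\Pi\propto\hat l\pi$, so $\hat\Pi$ can be computed from the posts. The bounds above give
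$$\iint|l(\theta)-\hat l(\theta)|\,dy\,\pi(d\theta)\le CL^{-2}.$$
For fixed data, $\mathrm{TV}(\hat\Pi,\Pi_n)\le\int|l-\hat l|\,d\pi\big/\!\int l\,d\pi$. Integrating against the marginal density of the data proves the lemma. $\square$

**Lemma 10.** *Under (A1)–(A4), the following hold for some constants $N_0$ and $C_2$.*

*(a) $\|f_u-f\|_2^2\le C|u|^{2\alpha}$. In particular, (H) holds.*

*(b) For every ball $V$ of radius $w$ and every $s>0$,*
$$\int_V\{s+\mathrm{dist}(x,\Gamma)\}^{2\alpha-3}dx\le Cw^{d-1}s^{2\alpha-2}.$$

*(c) For $N\ge N_0$, $\ \|f^N_u-f^N\|_2^2\ge c\min(|u|^{2\alpha},|u|^2N^{2-2\alpha})$.*

*(d) The integral of $(f_u-f)^2$ over $\{\mathrm{dist}(\cdot,\Gamma)\le C_2|u|\}$ is at least $c|u|^{2\alpha}$.*

*Proof.* For (a), sum the bound $C|\omega|^{-d-2\alpha}\min(1,|\omega|^2|u|^2)$ over $\omega\ne0$. The densities are bounded above and below, so $h^2$ is comparable to squared $L^2$ distance.

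For (b), the layer-cake formula and (A4) bound the integral by
$$C\int_0^\infty(s+t)^{2\alpha-4}\,t\,w^{d-1}dt\le Cw^{d-1}s^{2\alpha-2}.$$

For (c), frequencies above $N$ contribute at most $CN^{-2\alpha}$ to $\|f_u-f\|_2^2$. Thus (A2) gives the claim when $|u|\ge C_3/N$, for a large $C_3$. For smaller $u\ne0$, put $i=\lceil C_3/(N|u|)\rceil$ and $N_0=4C_3$. Then $C_3/N\le i|u|\le1/2$, and the triangle inequality gives
$$\|f^N_u-f^N\|_2\ge\|f^N_{iu}-f^N\|_2/i\ge c|u|N^{1-\alpha}.$$

For (d), assumption (A4) and part (b) bound the integral over the complement by $CC_2^{2\alpha-2}|u|^{2\alpha}$. Take $C_2$ large and use (A2). $\square$

**Lemma 11.** *For $r\ge r_*=\lceil\log_2L\rceil$ we have $\epsilon_n\le w_r\le e\epsilon_n$. Moreover, suppose that $v_0/w_0$ and all the ratios $v_{s+1}/\Psi(v_s)$ lie in $[A^{-1},A]$. Then $v_s/w_s\in[A^{-C},A^C]$ for all $s$.*

*Proof.* In the coordinate $y=\log(w/\epsilon_n)$, the map $\Psi$ becomes
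$$\psi(y)=\max\big[0,\ \min\{(1-\alpha)(y-a_1),\ (y-a_2)/(2\alpha)\}\big],$$
where $a_1=d^{-1}\log B\ge0$ and $a_2=\log\{B/(m\epsilon_n)\}$. For $y\ge0$ we have $\psi(y)\le y/2$, and the starting value is at most $L$. This gives the first assertion.

The map $\psi$ is 1-Lipschitz, and it is a strict contraction if $\alpha>1/2$. If $\alpha=1/2$, its slope equals one only for $a_2<y<2a_2-a_1$. There $\psi(y)<a_2$, and $\psi$ vanishes on $(-\infty,a_2]$. So in all cases $\psi\circ\psi$ is $q$-Lipschitz for some $q<1$ depending only on $\alpha$.

The errors $E_s=|\log(v_s/w_s)|$ therefore satisfy $E_0,E_1\le2\log A$ and $E_{s+2}\le qE_s+2\log A$. The second assertion follows. $\square$
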